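\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{informal}{Informal theorem}[section]
\newcommand{\eqdef}{\mathrel{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}}
\newcommand{\h}{\mathtt{h}}
\newcommand{\rt}{\mathtt{r}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Maj}{\operatorname{Maj}}
\renewcommand{\epsilon}{\varepsilon}

\title{Sharp Thresholds for Causal Probes on Looped Boolean Circuits}
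\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much interventional access is needed to recover the computation of a looped Boolean circuit efficiently. The circuit is a perfect $\nu$-ary tree whose output is fed back to its input tape. Its gates are unknown, and above the input layer they come from a set $\G$ of monotone gates. A causal probe may overwrite the values of a random fraction $p$ of the nodes and observes only the output. We prove that every $\G$ has a sharp threshold $p_*(\G)<1/2$. Above it, a polynomial-time probe predicts the output and all causally visible internal values in all but polynomially many rounds, under arbitrary feedback. Below it, prediction is cryptographically hard, even if the probe also reads the accessible nodes. The threshold is the largest fault density at which a circuit over $\G$ can still repair itself. When all monotone gates are allowed, it equals $1-\sqrt[3]{27/32}\approx5.5\%$ for $\nu=2$ and $1/9$ for $\nu=3$, and we compute it for every odd $\nu$. Reading without overwriting remains hard for every $p<1/2$, so interventions are provably stronger than observations.
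\end{abstract}

\section{Introduction}

Systems that reason in several steps are examined with two kinds of instruments. \emph{Observational} probes read internal states~\cite{AB}. \emph{Causal} probes, also known as activation patching, overwrite internal states and record the effect on the output~\cite{Geiger,Meng}. Patching is usually regarded as the stronger evidence, but it has a known weakness. Trained models exhibit \emph{self-repair}: other components compensate for the one that was changed~\cite{Hydra}.

Kratsios, Livieri and Neuman~\cite{KLN} proposed looped Boolean circuits with randomly sampled nodes as a setting for a theory of probing. Their motivation is the recovery of internal computation from partial access. Their analysis concerns the generalization gap of a probe in a single round, and it leaves open both recovery itself and learning under feedback. We address both for causal probes:
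\begin{center}
\emph{``On what fraction of a reasoning circuit must one be able to intervene\\ in order to recover its computation efficiently?''}
\end{center}

\paragraph{The fault-tolerance lens.}
From the circuit's point of view, a causal probe is an adversary that controls a random set of gates. A circuit that tolerates such faults gives the same answer to every experiment, so patching reveals nothing about it. We show that this is the only obstruction. We also show that the weakest form of fault tolerance, protecting a single bit, is already enough to hide an arbitrary formula.

\paragraph{Why is the obstacle computational?}
A tree with $k$ gates has $2^{O(k)}$ configurations. The halving algorithm~\cite{Littlestone} therefore predicts its outputs with $O(k)$ mistakes and no internal access, in exponential time. Under standard cryptographic assumptions no efficient algorithm achieves a polynomial mistake bound, even for monotone trees~\cite{KLPV,KV}. What internal access can save is computation.

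\paragraph{Patching as a query-learning problem.}
The closest earlier model is the value injection model of Angluin, Aspnes, Chen and Wu~\cite{AACW}. They learn circuits of logarithmic depth and bounded fan-in, with unknown wiring and arbitrary gates, when \emph{every} wire can be overwritten. Read-once formulas can also be learned by queries when all inputs can be chosen freely~\cite{AHK,BHH}. In our setting most nodes are out of reach and the probe does not choose the inputs. Recent theory for activation patching~\cite{Kadu} asks which interactions are identifiable, whereas we ask about running time. We are not aware of an earlier threshold theorem for learning from partial interventions.

\subsection{Problem formulation}

\paragraph{Looped Boolean circuits.}
We use the model of~\cite{KLN}. Fix $\nu\ge2$ and a perfect $\nu$-ary tree of height $\h$ with root $\rt$. Its $B=\nu^{\h}$ leaves, at level $0$, read the cells of a tape $\x=(x_0,\dots,x_{B-1})\in\{0,1\}^B$ from left to right. The other nodes form the set $\Gamma$ of \emph{computation nodes}, and $k\eqdef\#\Gamma$. A \emph{configuration} assigns a gate $\g_v:\{0,1\}^\nu\to\{0,1\}$ to every $v\in\Gamma$. In one round the root emits a \emph{token} $y$, and the tape becomes $(y,x_0,\dots,x_{B-2})$.

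Let $\G$ be a nonempty set of monotone $\nu$-ary gates. A configuration is \emph{admissible} if its gates at levels $2,\dots,\h$ belong to $\G$. The gates at level $1$ are arbitrary, so they can select and negate inputs. In particular, AND/OR formulas over input literals are covered.

\paragraph{Causal probes.}
The \emph{access set} $\Pi\subset\Gamma$ contains each node independently with probability $p\in(0,1)$. It is drawn once and is known to the probe. A \emph{patch} is a partial map $\zeta$ from $\Pi$ to $\{0,1\}$. Under $\zeta$, a node $v$ in its domain takes the value $\zeta(v)$, and every other node evaluates its gate. We write $f_v(\x,\zeta)$ for the resulting value of $v$. Its value under the empty patch is its \emph{natural value}.

In round $t$ the probe sees the tape $\x_t$ and makes its predictions. It may then run \emph{experiments}: it chooses a patch $\zeta$ and is told $f_\rt(\x_t,\zeta)$. The next tape is produced by the loop or is a new prompt supplied by the environment.

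\begin{remark}[Scope and modeling choices]
The wiring is known, and monotonicity is used throughout. Gates that never influence the output cannot be identified, so we measure recovery by the prediction of values. The circuit is fixed before $\Pi$ is drawn, and success is required for all tape sequences. Accordingly, the prompt distribution in our lower bound depends on $\Pi$.
\end{remark}

\subsection{Overview and informal theorem}

\paragraph{Main contribution.}
We prove a dichotomy for every monotone gate set (Theorem~\ref{thm:main}) and locate the threshold exactly in the basic cases (Theorem~\ref{thm:values}).

\begin{informal}
Let $p_*(\G)$ be the largest density of adversarially controlled nodes at which tall trees over $\G$ can carry one bit from the tape to the root. Efficient causal probing is possible if $p>p_*(\G)$ and cryptographically hard if $p<p_*(\G)$. For unrestricted monotone gates,
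\[
p_*=1-\sqrt[3]{27/32}\quad(\nu=2),\qquad p_*=1/9\quad(\nu=3),\qquad p_*\to1/2\quad(\nu\to\infty).
\]
\end{informal}

\paragraph{Secondary (technical) contributions.}
Three ingredients may be useful elsewhere. The first is a learning algorithm that is exponential only in the size of the largest self-repairing component. The second is an exponential tail bound for these components, uniform over all configurations. The third turns any monotone tree that protects one bit into one that protects a whole computation, at an arbitrarily small loss in density.

\paragraph{Organization.}
Section~\ref{s:prelim} introduces the notions used in the statements, which are in Section~\ref{s:main}. Section~\ref{s:disc} discusses the results and the origin of the techniques. The proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

We write $q\eqdef1-p$, and $\M_\nu$ for the set of all monotone $\nu$-ary gates. A \emph{projection} is a gate that returns one of its inputs. Constants may depend on $\nu$, $\G$ and $p$, but not on $\h$.

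\paragraph{Reliability polynomials.}
A set of inputs of a monotone gate \emph{forces} $\beta\in\{0,1\}$ if the gate outputs $\beta$ whenever all these inputs equal $\beta$. Let $G^\beta(z_1,\dots,z_\nu)$ be the probability that a random set forces $\beta$, when it contains input $i$ independently with probability $z_i$. This polynomial is multilinear and nondecreasing. For odd $\nu$ put $\Maj_\nu(y)\eqdef\PP(\mathrm{Bin}(\nu,y)>\nu/2)$.

We use the Moore--Shannon inequality~\cite{MS}. If $H(y)$ is the probability of an increasing family of subsets of a finite set, each element being included independently with probability $y$, then
\begin{equation}\label{eq:MS}
y(1-y)H'(y)\ge H(y)(1-H(y)).
\end{equation}

\paragraph{Frozen and shielded nodes.}
A node $v$ is \emph{frozen at $\beta$} on $\x$ if $f_v(\x,\zeta)=\beta$ for every patch $\zeta$. Otherwise it is \emph{live} on $\x$. Leaves are always frozen, and nodes of $\Pi$ are always live. By monotonicity, a live node is driven to $\beta$ by patching all accessible nodes of its subtree to $\beta$. Let
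\[
S_v\eqdef\{\beta\in\{0,1\}: v\text{ is frozen at }\beta\text{ on some tape}\}.
\]
We call $v\in\Gamma$ \emph{shielded} if $S_v=\{0,1\}$, and \emph{open} if $S_v=\emptyset$. A shielded node can receive either bit from the tape, whatever the probe does. The subtrees of siblings read disjoint cells, so at levels at least $2$,
\begin{equation}\label{eq:Srec}
\beta\in S_v\iff v\notin\Pi\text{ and the set of children }w\text{ with }\beta\in S_w\text{ forces }\beta.
\end{equation}
Put $a_v\eqdef\PP(1\in S_v)$ and $b_v\eqdef\PP(0\in S_v)$. At level $1$ both are at most $q$, with equality for a projection. At higher levels, if $w_1,\dots,w_\nu$ are the children of $v$,
\begin{equation}\label{eq:rec}
(a_v,b_v)=q\,\big(G_v^1(a_{w_1},\dots,a_{w_\nu}),\,G_v^0(b_{w_1},\dots,b_{w_\nu})\big).
\end{equation}
Let $\sigma_v$ and $\rho_v$ be the probabilities that $v$ is shielded and open, respectively. Then
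\begin{equation}\label{eq:diff}
a_v+b_v-1=\sigma_v-\rho_v,\qquad \rho_v\ge p.
\end{equation}

\begin{definition}[Self-repair threshold]
Let $\bar\sigma_\h(p)$ be the maximum of $\sigma_\rt$ over admissible configurations of height $\h$. It is nonincreasing in $p$. We set
\[
p_*(\G)\eqdef\inf\{p\in(0,1]:\bar\sigma_\h(p)\to0\text{ as }\h\to\infty\}.
\]
\end{definition}

\paragraph{Cryptographic assumption.}
The lower bounds assume a weak pseudorandom function of logarithmic depth.
\begin{itemize}
\item[(H)] There are fan-in-two formulas $F_n(\s,\bu)$ of depth $O(\log n)$ and distributions of the key $\s$ with the following property. Let $\bu_1,\bu_2,\dots$ be independent and uniform, and let $t\le n^{O(1)}$. Given $\bu_t$ and the pairs $(\bu_i,F_n(\s,\bu_i))_{i<t}$, every polynomial-size circuit family predicts $F_n(\s,\bu_t)$ with probability at most $1/2+n^{-\omega(1)}$.
\end{itemize}
By Naor and Reingold~\cite{NR}, (H) follows from the nonuniform hardness of either the decisional Diffie--Hellman problem or factoring Blum integers.

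\section{Setup and main result}\label{s:main}

A node $v\in\Gamma$ is \emph{causally visible} on $\x$, or simply \emph{visible}, if it is the root or if two patches that differ only in the subtree of $v$ give different tokens on $\x$. A visible node need not belong to $\Pi$.

The lower bound holds against more powerful probes than the one we construct. A \emph{strong probe} is told the gate of every node of $\Pi$, and reads the values of these nodes in every experiment. It may also return to any tape on which it has made its prediction and run the loop from there, with a new patch in each round and with the patched tokens fed back. A \emph{read-only probe} is a strong probe that uses only the empty patch.

\begin{definition}\label{def:hard}
Prediction is \emph{hard at density $p$} for a class of probes if there is $\gamma>0$ such that, for all large $\h$, there are
\begin{itemize}
\item a random admissible configuration, independent of $\Pi$,
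\item an event $\mathcal E$ of probability at least $\gamma$, determined by $\Pi$ and the configuration, and
\item a random prompt distribution $\mu$, which may depend on both,
\end{itemize}
with the following property. Let the prompts be drawn independently from $\mu$, and let $t\le k^{O(1)}$. Conditionally on $\mathcal E$, every polynomial-size probe in the class predicts the token of the $t$-th prompt with probability at most $1/2+k^{-\omega(1)}$.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let $\emptyset\ne\G\subset\M_\nu$ and $p\in(0,1)$.
\begin{enumerate}
\item[(i)] If $p>p_*(\G)$, there are a constant $C$ and, for each $\delta\in(0,1/2)$, a deterministic causal probe that uses $O(k)$ experiments and time $(k/\delta)^C$ per round and has the following guarantee. For every admissible configuration, with probability at least $1-\delta$ over $\Pi$, on every infinite sequence of tapes, it predicts the token and the natural values of all visible nodes correctly in all but at most $(k/\delta)^C$ rounds.
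\item[(ii)] If $p<p_*(\G)$ and (H) holds, prediction is hard at density $p$ for strong probes whose experiments last one round. If $\G$ contains the $\nu$-ary AND gate, it is hard for all strong probes.
\end{enumerate}
\end{theorem}

Hardness excludes the conclusion of (i) for $\delta\le\gamma/4$. The next result is unconditional.

\begin{theorem}[Value of the threshold]\label{thm:values}
We have
\[
p_*(\M_2)=1-\sqrt[3]{\frac{27}{32}},\qquad\text{and}\qquad
p_*(\M_\nu)=1-\min_{1/2\le y\le1}\frac{y}{\Maj_\nu(y)}\quad\text{for odd }\nu\ge3.
\]
In particular $p_*(\M_3)=1/9$. The sequence $p_*(\M_\nu)$ is nondecreasing with limit $1/2$, and $p_*(\G)\le p_*(\M_\nu)<1/2$ for every $\G\subset\M_\nu$.
\end{theorem}

\begin{corollary}[Intervention versus observation]\label{cor:sep}
Let $\G=\M_\nu$ and $p_*(\M_\nu)<p<1/2$, and assume (H). Then the conclusion of Theorem~\ref{thm:main}(i) holds, while prediction is hard at density $p$ for read-only probes.
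\end{corollary}

\section{Interpretation and proof strategy of main theorem}\label{s:disc}

\paragraph{Writing is worth more than reading.}
On a binary tree, overwriting a random $6\%$ of the nodes suffices for efficient recovery, although no internal value is ever read. Reading a random $49\%$ of the nodes, together with their gates, does not suffice.

\paragraph{Feedback and transduction.}
Part (i) holds for every tape sequence, so it applies to a single run of the loop, with no mixing assumption. It is also transductive, because it recovers the values of visible nodes outside $\Pi$. If each experiment is answered correctly only with probability $\eta>1/2$, independently, it suffices to repeat it $O_\eta(\log(kt/\delta))$ times in round $t$, at the cost of another $\delta$ in the failure probability.

\paragraph{Sampling with replacement.}
In~\cite{KLN} the nodes are obtained from $N$ independent draws. A Poisson number of uniform draws with mean $N$ gives our model with $p=1-e^{-N/k}$, and more access can only help the probe. The critical sample size is therefore asymptotic to $k\log(1/(1-p_*))$. For unrestricted monotone gates this is about $0.057k$ when $\nu=2$ and $0.118k$ when $\nu=3$. A sample of size independent of $k$ does not allow efficient recovery in the worst case.

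\paragraph{Future directions.}
We do not treat the critical density itself. For even $\nu\ge4$ the transition is sharp, but we only place it between the neighboring odd values. Non-monotone gate sets, and prompts that are independent of $\Pi$, may have different thresholds.

\subsection{A fault-tolerance-based proof strategy}

Reliable computation with faulty gates goes back to von Neumann~\cite{vN}. For formulas whose gates flip at random, exact thresholds were found by Hajek and Weller~\cite{HW}, Evans and Pippenger~\cite{EP}, Evans and Schulman~\cite{ES}, and Unger~\cite{Unger}. Our faults have random locations and adversarial values, as in work on cellular automata~\cite{MP}.

Our constants are known as critical points of particular recursions. Recursive majority gives bootstrap percolation on a tree~\cite{CLR}. The alternating AND/OR tree gives the binary escape game of Holroyd and Martin~\cite[Proposition~3]{HM}. The new assertion in Theorem~\ref{thm:values} is that no other configuration, however irregular, does better. We prove it with invariant convex regions, a method we take from~\cite{HW}.

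\paragraph{Insights from the proof of Theorem~\ref{thm:main}.}
\begin{itemize}
\item[\textbf{Step 1:}] Once open nodes are more likely than shielded ones, no gate can reverse this. A weighted form of this fact shows that, above the threshold, all connected sets of shielded nodes have size $O(\log k)$ (Lemma~\ref{lem:tail}).
\item[\textbf{Step 2:}] An unshielded node either responds to patches or sits at one fixed default value. The probe can thus learn the small shielded components separately (Proposition~\ref{prop:alg}). It acts only on unanimous votes of the surviving local hypotheses, a device of Rivest and Sloan~\cite{RS}.
\item[\textbf{Step 3:}] Below the threshold, some tree contains an inaccessible subtree with a little redundancy in every bounded range of levels (Proposition~\ref{prop:scaffold}). We use this redundancy to evaluate any formula (Proposition~\ref{prop:embed}). The argument combines the top-down view of Karchmer and Wigderson~\cite{KW}, applied to resilient formulas in~\cite{KLR}, with the near-unanimity interpolation of Baker and Pixley~\cite{BP}.
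\end{itemize}
None of the estimates of~\cite{KLN} is used.

\appendix

\section{Supplementary preliminaries on shielded components}

The \emph{core} $C_v$ of $v\in\Gamma$ consists of $v$ and all nodes reached from $v$ by descending through shielded computation nodes only. Put $Z_v\eqdef\#C_v$ if $v$ is shielded, and $Z_v\eqdef0$ otherwise. Then $\#C_v\le1+\nu\max_{w\in\Gamma}Z_w$.

\begin{lemma}\label{lem:tail}
For $p\in(0,1)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\bar\sigma_\h(p)\to0$;
\item[(b)] for some $J\ge1$, every admissible configuration of height $J$ has $a_\rt+b_\rt<1$.
\end{enumerate}
If they hold, there is $\lambda>1$ such that $\EE\lambda^{Z_v}\le2$ for every computation node of every admissible configuration.
\end{lemma}

The proof rests on a comparison at a single gate.

\begin{proposition}\label{prop:compare}
Let $r\in(0,1]$. For each input $i$ of a monotone gate, give nonnegative weights to the four possible states $S_i\subset\{0,1\}$. Suppose the open state has weight $\rho_i>0$ and the shielded state has weight $\tau_i\le r\rho_i$. Let $T$ and $O$ be the total product weights of the state vectors for which \eqref{eq:Srec}, with $v\notin\Pi$, makes the output shielded and open, respectively. Then $T\le rO$.
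\end{proposition}

\begin{proof}
Fix the set $U$ of inputs that are shielded or open, and fix the states of the other inputs. It suffices to prove the inequality for each such choice. The other inputs act as constants, leaving a monotone function $g$ of the subsets of $U$. Let
\[
\mathcal I\eqdef\{A\subset U: g(A)=1,\ g(U\setminus A)=0\}.
\]
If $A$ is the set of shielded inputs, the output is shielded exactly when $A\in\mathcal I$, and open exactly when $U\setminus A\in\mathcal I$. We may assume $\mathcal I\neq\emptyset$. The family $\mathcal I$ is increasing and contains no complementary pair, so its probability function $H$ satisfies $H(1/2)\le1/2$.

Normalize the weights so that $\tau_i+\rho_i=1$ for $i\in U$. Then $\tau_i\le\pi\eqdef r/(1+r)$, and by monotonicity it suffices to show $H(\pi)\le rH(1-\pi)$. By \eqref{eq:MS}, the function $\frac{H(y)}{1-H(y)}\cdot\frac{1-y}{y}$ is nondecreasing. Comparing $\pi$ with $1/2$ gives $H(\pi)\le\pi$. Comparing $\pi$ with $1-\pi$ then gives
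\[
H(1-\pi)\ge\frac{H(\pi)}{H(\pi)+r^2(1-H(\pi))}\ge\frac{H(\pi)}{\pi+r^2(1-\pi)}=\frac{H(\pi)}{r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By \eqref{eq:diff}, (a) implies (b). Assume (b), so that $\sigma_v\le\rho_v$ at level $J$. Suppose that all children of $v$ satisfy $\sigma_w\le r\rho_w$, with $r\le1$. Apply Proposition~\ref{prop:compare} with the state probabilities as weights. Since $\rho_v=p+qO\ge O$, we get $\sigma_v=qT\le qr\rho_v$. Hence $\sigma_v\le q^{j-J}\rho_v$ at every level $j\ge J$, which proves (a).

For the last claim, fix $r>0$ with $(1+r)^\nu\le1+p/2$. Choose a level $J'$ at which always $\sigma_v\le r\rho_v/2$. Then choose $\lambda>1$ with
\[
\lambda^{\nu^{J'}}\le2,\qquad \lambda q(1+p/2)\le1.
\]
Up to level $J'$ we have $\lambda^{Z_v}\le2$. Put $\tau_v\eqdef\EE[\lambda^{Z_v}\mathbf 1_{\{v\text{ shielded}\}}]$. We show that $\tau_v\le r\rho_v$ from level $J'$ on, which gives $\EE\lambda^{Z_v}\le1+r\le2$.

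The inequality holds at level $J'$. Suppose it holds for the children of $v$, and raise the weight of each child's shielded state from $\sigma_w$ to $\tau_w$. Let $T',O'$ be the resulting totals, and let $O$ be the total before the change. If $v$ is shielded then $Z_v=1+\sum_wZ_w$, so $\tau_v=\lambda qT'$. No weight has decreased, and the total weight of all state vectors is at most $(1+r)^\nu$. Hence $O'\le O+p/2$, and Proposition~\ref{prop:compare} gives
\[
\tau_v\le r\lambda q(O+p/2)\le r(p+qO)=r\rho_v.
\]
The second inequality is affine in $O$, and it holds at $O=0$ and at $O=1$.
\end{proof}

\section{Proof of main theorem}

We state three propositions, deduce Theorem~\ref{thm:main}, and then prove them. The first holds for any access set.

\begin{proposition}[Learning with small cores]\label{prop:alg}
For every integer $W\ge1$ there is a deterministic causal probe that uses at most $(2^\nu+1)k$ experiments and time $k^{O(1)}2^{O(W)}$ per round, with the following guarantee. If $\#C_v\le W$ for all $v\in\Gamma$, then on every sequence of tapes there are at most $k2^{O(W)}$ rounds in which it fails to predict the natural value of some visible node.
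\end{proposition}

The lower bound uses the following structure.

\begin{definition}[Scaffold]
Suppose all level-one gates are projections. Let $R\subset\Gamma\setminus\Pi$ contain the root and the parent of each of its other nodes. Call the nodes of $R$ \emph{active}. Give a \emph{role} in $\{0,1\}$ to some of the inactive computation nodes that have an active parent.

For an active $v$ at level at least $2$, let $A_v^\beta$ be the set of its children that are active or have role $\beta$. An active child $w$ is \emph{$\beta$-essential} if $A_v^\beta\setminus\{w\}$ does not force $\beta$. These data form an \emph{$L$-scaffold} if, for both values of $\beta$:
\begin{enumerate}
\item[(S1)] a node of role $\beta$ is frozen at $\beta$ when all cells below it hold $\beta$;
\item[(S2)] every $A_v^\beta$ forces $\beta$;
\item[(S3)] among any $L$ consecutive non-root nodes of a descending path in $R$, one is not $\beta$-essential.
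\end{enumerate}
\end{definition}

These conditions do not depend on which projections are used at level $1$.

\begin{proposition}[Existence of scaffolds]\label{prop:scaffold}
Let $0<p<p_*(\G)$. There is $L$ such that, for every height, some admissible configuration has an $L$-scaffold with probability at least $p$.
\end{proposition}

\begin{proposition}[Scaffolds evaluate formulas]\label{prop:embed}
Let $m\eqdef(\nu-1)^2$, and let $F(\s,\bu)$ be a fan-in-two formula of depth $D$. Consider an $L$-scaffold in a tree of height greater than $(D+1)4^mL$. For each active level-one node $v$ there are functions $j_v(\s)\in\mathbb Z_\nu$ and $\varphi_{v,j}(\bu)\in\{0,1\}$, $j\in\mathbb Z_\nu$, each depending on at most $m$ bits, with the following property. For all $(\s,\bu)$, if every such $v$ has value $\varphi_{v,j_v(\s)}(\bu)$ and every node of role $\beta$ has value $\beta$, then the root has value $F(\s,\bu)$.
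\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:tail}, Markov's inequality and a union bound, $\max_vZ_v\le\log_\lambda(2k/\delta)$ with probability at least $1-\delta$. Apply Proposition~\ref{prop:alg} with $W=1+\nu\lceil\log_\lambda(2k/\delta)\rceil$.

\medskip
(ii) \emph{One-round experiments.} Take the configuration of Proposition~\ref{prop:scaffold}. Let each level-one node $v$ project onto its input number $r_v\in\mathbb Z_\nu$, where the $r_v$ are independent and uniform. Let $\mathcal E$ be the event that an $L$-scaffold exists, and fix one as a function of $\Pi$. For a small constant $c>0$, Proposition~\ref{prop:embed} applies to the formula $F=F_n$ of (H) with $n=\lfloor k^c\rfloor$.

Draw a key $\s$, and put $o_v\eqdef r_v-j_v(\s)\in\mathbb Z_\nu$ for each active level-one node $v$. A prompt is generated from a uniform $\bu$ as follows.
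\begin{itemize}
\item Below an active level-one node $v$, input number $j+o_v$ holds $\varphi_{v,j}(\bu)$, for each $j\in\mathbb Z_\nu$.
\item All cells below a node of role $\beta$ hold $\beta$.
\item All other cells hold $0$.
\end{itemize}
An active level-one node $v$ then has value $\varphi_{v,j_v(\s)}(\bu)$. By (S1) and Proposition~\ref{prop:embed}, the token is $F(\s,\bu)$ under every patch.

Fix $\Pi$ in $\mathcal E$. The offsets $o_v$ and the projections at the inactive nodes are jointly uniform and independent of $\s$. A simulator can therefore sample them and build each prompt from $\bu$ alone. It answers every experiment on that prompt with the label $F(\s,\bu)$. No node of $\Pi$ has an active node in its subtree, so the simulator also knows the gates and values of all nodes of $\Pi$. The simulation is exact and has polynomial size, with $\Pi$, the upper gates, the scaffold and the functions $\varphi_{v,j}$ as advice. A probe violating Definition~\ref{def:hard} would thus contradict (H), after fixing the best $\Pi$.

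\medskip
\emph{Experiments that run the loop.} Suppose $\G$ contains AND. We add a guard that silences the circuit after the first round. Put AND at the root, and place the preceding construction, of height $\h-1$, in the second subtree of the root. In the other subtrees use AND gates above level $1$ and independent uniform projections at level $1$. In these subtrees the prompt holds $1$ exactly in the selected cells. The natural first token is still $F(\s,\bu)$.

The \emph{guard} is the leftmost subtree. Number its level-one nodes $j=0,1,\dots$, so that node $j$ reads cell $\nu j+r_j$. Let $Y$ be the set of those $j$ whose path to the root of the guard, endpoints included, avoids $\Pi$. Theorem~\ref{thm:values}, proved independently in Appendix~\ref{app:values}, gives $p<1/2$, so $\nu q>1$. The generation size $\#Y$ of this supercritical branching process has mean $q(\nu q)^{\h-2}$ and second moment $O((\EE\#Y)^2)$. By the Paley--Zygmund inequality there is $c'>0$ such that $\#Y\ge k^{c'}$ with probability bounded away from zero. Condition on such a $\Pi$.

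Put $X\eqdef\{-1\}\cup\{\nu j+r_j: j\text{ in the guard}\}$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:guard}
\text{for every }t\ge1\text{ there is }j\in Y\text{ with }\nu j+r_j-t\notin X.
\end{equation}
Fix $t$ and $j$. With probability at least $1/2$, the position $\nu j+r_j-t$ differs from $-1$. Given such an $r_j$, the position lies outside $X$ if it is negative or below node $j$. If it is below another node, it lies outside $X$ with probability at least $1/2$. So $j$ is a witness with probability at least $1/4$.

This event involves only $r_j$, $r_{j-\lfloor t/\nu\rfloor}$ and $r_{j-\lfloor t/\nu\rfloor-1}$. It shares a variable with at most six of the other events, so at least $\#Y/7$ of them are mutually independent. Thus \eqref{eq:guard} fails for some $t\le B$ with probability at most $B(3/4)^{\#Y/7}=o(1)$. For $t>B$ every $j$ is a witness.

Let $\mathcal E$ now be the event that $\rt\notin\Pi$, the second subtree has an $L$-scaffold, and \eqref{eq:guard} holds. Its probability is bounded away from zero, and it does not involve the projections of the second subtree. On $\mathcal E$, every token after the first is $0$, whatever the patches. To see this, extend the prompt to negative positions by the successive tokens. After $t$ shifts, node $j$ reads position $\nu j+r_j-t$. By induction on $t$, among the positions that the guard reads, only those in $X$ can hold $1$. Hence some $j\in Y$ reads $0$, and this $0$ reaches the root through inaccessible AND gates.

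The simulator, with the gates outside the second subtree as further advice, can therefore compute every token, every tape and every accessible value in every experiment. The reduction concludes as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
\emph{What the experiments reveal.} Fix a tape $\x$. A \emph{context} for $v$ is a patch $\xi$ that touches neither the subtree of $v$ nor its ancestors, and satisfies
\[
f_\rt(\x,\xi\cup\zeta)=f_v(\x,\zeta)\quad\text{for every patch $\zeta$ inside the subtree of }v.
\]
The empty patch is a context for the root. Given a context $\xi$ for $v$, the experiment $\xi$ returns the natural value of $v$. For $z\in\{0,1\}^\nu$, extend $\xi$ by patching all accessible nodes in the subtree of the $i$-th child to $z_i$, for every $i$. These $2^\nu$ experiments return the truth table of the \emph{restricted gate}, namely $\g_v$ with its frozen children fixed at their values.

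If the restricted gate depends on child $i$, then by monotonicity some setting of the other coordinates makes it equal to $z_i$. Adding the corresponding patches to $\xi$ gives a context for child $i$, and we recurse there.

Every non-root node reached in this way is live and has a context, so it is visible. Conversely, suppose two patches differ only in the subtree of $w$ and give different tokens. Then every node on the path from $w$ to the root changes value, so every restricted gate above $w$ depends on its child on that path. The search thus finds exactly the visible nodes, with their natural values, in at most $(2^\nu+1)k$ experiments.

\medskip
\emph{Local models.} A \emph{model at $v$} consists of:
\begin{itemize}
\item a connected set $C$ of at most $W$ computation nodes, with top node $v$;
\item a gate for each node of $C$;
\item a \emph{default} bit for each \emph{boundary node}, that is, each computation node outside $C$ whose parent is in $C$.
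\end{itemize}
A depth-first encoding shows that there are at most $(3^\nu2^{2^\nu})^{W+1}$ models at $v$. The \emph{true model} uses $C_v$ and the true gates. Its boundary nodes $w$ are not shielded, so $\#S_w\le1$. The default of $w$ is the element of $S_w$, or $0$ if there is none. Therefore
\begin{equation}\label{eq:default}
\text{whenever a boundary node of a true model is frozen, its value is its default.}
\end{equation}
No node of $C_v\setminus\{v\}$ belongs to $\Pi$.

\medskip
\emph{The probe.} At each $v$ it keeps a list of models, initially all of them. Given $\x$, it computes labels $\ell_v\in\{0,1,?\}$ from the bottom up. In a model at $v$, fix the leaves according to $\x$, and fix the boundary nodes labeled $?$ at their defaults. This leaves a function $\phi$ of the other boundary nodes. The model \emph{votes} $?$ if $\phi$ is constant and $v\notin\Pi\cup\{\rt\}$. Otherwise it votes the value of $\phi$ at the labels. If all models in the list cast the same vote, then $\ell_v$ is that vote. Otherwise $\ell_v={?}$.

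The labels are the predictions, and a label $?$ at a visible node counts as a failure. The probe then runs the search above. At each visible node it deletes every model whose vote was not the natural value. The running time is as stated, because constancy of $\phi$ is tested with $2^{\nu W}$ evaluations.

\medskip
\emph{Analysis.} A true model could vote wrongly because of wrong labels further down. We therefore restrict the deletions in each round to \emph{one lowest visible node whose label is wrong}, and delete nothing if there is no such node. Assume that all true models are still in their lists.

First, every non-root node $v$ with $\ell_v\ne{?}$ is live. This is clear for $v\in\Pi$. Otherwise the function $\phi$ of the true model is nonconstant. By induction, its arguments are live nodes, so patches can drive them to any values. A boundary node labeled $?$ can be driven to its default if it is live, and is already there by \eqref{eq:default} if it is frozen. The boundary nodes have disjoint subtrees, so these patches can be combined. Hence $v$ is live.

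Now let $v$ be a lowest visible node with a wrong label. Let $\psi$ be the function that $C_v$ computes from its live boundary nodes, when $v$ is unpatched and the leaves and frozen boundary nodes have their values on $\x$. Suppose $\psi$ depends on $w$. Every assignment to the live boundary nodes is realized by a patch, and $v$ has a context, so $w$ is visible. Thus $\ell_w$ is its natural value. The frozen boundary nodes are labeled $?$ by the previous paragraph, and their defaults are correct by \eqref{eq:default}. The remaining boundary nodes do not affect $\psi$.

It follows that the true model has $\phi=\psi$, up to irrelevant arguments, and that its value at the labels is the natural value of $v$. If $v\notin\Pi\cup\{\rt\}$, then $\psi$ is nonconstant because $v$ is live. So the true model votes the natural value and is not deleted. Since $\ell_v$ is wrong, some other model is deleted. The number of rounds with a failure is therefore at most the total number of models, which is $k2^{O(W)}$.
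\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaffold}]
Choose $p'\in(p,p_*(\G))$ and write $1-p'=q(1-\epsilon)$. By Lemma~\ref{lem:tail}, every height has an admissible configuration with $a_\rt+b_\rt\ge1$ at density $p'$. Replacing its level-one gates by projections preserves this inequality.

Draw $\Pi$ at density $p$. Give every leaf the pair $(1,1)$, and define recursively
\begin{equation}\label{eq:quenched}
(\tilde a_v,\tilde b_v)\eqdef\mathbf 1_{\{v\notin\Pi\}}(1-\epsilon)\big(G^1_v(\tilde a_{w_1},\dots,\tilde a_{w_\nu}),\,G^0_v(\tilde b_{w_1},\dots,\tilde b_{w_\nu})\big).
\end{equation}
Let $\Phi\eqdef\tilde a_\rt+\tilde b_\rt\le2$. By independence and multilinearity, the expectations obey \eqref{eq:rec} at density $p'$, so $\EE\Phi\ge1$. Also $\Phi=0$ when $\rt\in\Pi$. Hence $1\le q+\PP(\Phi>1)$, that is, $\PP(\Phi>1)\ge p$. Fix $\Pi$ with $\Phi>1$.

We now prune the tree. Initially all computation nodes are active. Suppose an active node $v$ has $\tilde a_v+\tilde b_v\le1$. Its pair is a convex combination of $(1,0)$, $(0,1)$ and $(0,0)$, with weights $\tilde a_v$, $\tilde b_v$ and $1-\tilde a_v-\tilde b_v$. The quantity $\Phi$ is an affine function of this pair. We can thus replace the pair by one of the three points that has positive weight, without decreasing $\Phi$. Give $v$ role $1$, role $0$ or no role accordingly. Declare its whole subtree inactive, erase the roles below it, and recompute its ancestors by \eqref{eq:quenched}. Repeat while possible. The root stays active because $\Phi>1$.

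Throughout, $\tilde a_v>0$ implies that $v$ is frozen at $1$ when all cells below it hold $1$. Indeed, this property passes upward through \eqref{eq:quenched}, and a replacement never makes a zero coordinate positive. The same holds for $\tilde b_v$ and the value $0$. This proves (S1).

At the end, every active node has $\tilde a_v+\tilde b_v>1$. It therefore lies outside $\Pi$. Both coordinates are at most $1-\epsilon$, so
\[
\tilde a_v>\epsilon\quad\text{and}\quad\tilde b_v>\epsilon\qquad\text{for every active }v.
\]
The children of $v$ with positive first coordinate are exactly those in $A^1_v$, so this set forces $1$. Likewise $A_v^0$ forces $0$, which proves (S2).

Finally, if $w$ is a $1$-essential child of $v$, then $\tilde a_v\le(1-\epsilon)\tilde a_w$. A run of $L$ consecutive $1$-essential nodes would give an active node with first coordinate at most $(1-\epsilon)^L$. This is impossible once $(1-\epsilon)^L\le\epsilon$. The case $\beta=0$ is symmetric, and (S3) follows.
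\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We give each active node $v$ two disjoint sets $E_v^0,E_v^1$ of points $(\s,\bu)$, and require $v$ to have value $\beta$ on $E^\beta_v$. At the root, $E_\rt^\beta\eqdef F^{-1}(\beta)$. The sets of a child are subsets of those of its parent, subject to one rule:
\begin{quote}
each point of $E^\beta_v$ is passed to all active children of $v$ except at most one, which is not $\beta$-essential.
\end{quote}
By (S2) and induction from the bottom, the root meets its requirement if all active level-one nodes meet theirs.

\emph{Thinning.} Suppose the points at some active node are colored with at most $4^m$ colors. On the next $4^mL$ levels, treat each side $\beta$ as follows. If $E^\beta_v$ contains at least $\nu$ colors, choose $\nu$ distinct ones among them. Withhold the points of the $i$-th chosen color from the $i$-th child, provided that child is active and not $\beta$-essential. Pass everything else down. This obeys the rule.

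By (S3), along every active path each side loses a color every $L$ levels, as long as it has at least $\nu$ colors. After $4^mL$ levels, each side of each active node contains at most $\nu-1$ colors.

\emph{Descending through the formula.} Say that a list of functions \emph{separates} $v$ if every point of $E_v^0$ differs from every point of $E_v^1$ on some function in the list. The root is separated by $F$.

Suppose $v$ is separated by at most $m$ subformulas of depth at most $d$, where $d\ge1$. Replace each one that is not a variable by its arguments. This gives at most $2m$ subformulas of depth at most $d-1$ that separate $v$. Color each point by their values, and thin. At each active node $4^mL$ levels lower, there are at most $(\nu-1)^2=m$ pairs formed by a color on side $0$ and a color on side $1$. The two colors in a pair differ, so one subformula distinguishes them. That node is therefore separated by at most $m$ subformulas of depth at most $d-1$.

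After $D$ such stages, each active node at the current level is separated by at most $m$ variables. Color each point by its \emph{key pattern}, the values of those listed variables that belong to $\s$. Thin once more, and then pass the sets unchanged down to level $1$.

\emph{Level one.} At an active level-one node $v$, each side has at most $\nu-1$ key patterns. We attach a function of $\bu$ to every pattern that occurs. If a pattern occurs on side $\beta$ only, take the constant $\beta$. If it occurs on both sides, its points are separated by the listed variables of $\bu$. We take a function of these variables that equals $\beta$ on its points in $E_v^\beta$, for both $\beta$.

If $\nu-1$ patterns occur on both sides, there are no other patterns. Otherwise we have used at most $\nu-2$ functions besides the two constants. In either case at most $\nu$ functions are needed. List them as $\varphi_{v,j}$, $j\in\mathbb Z_\nu$, padding the list arbitrarily. Let $j_v(\s)$ be the index attached to the pattern of $\s$, or $0$ if that pattern does not occur. Then $\varphi_{v,j_v(\s)}(\bu)=\beta$ on $E_v^\beta$, as required.
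\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Only the hardness claim needs proof. For a read-only probe, the proof of Theorem~\ref{thm:main}(ii) needs (S1) only for natural values, and the guard needs only $p<1/2$. So it suffices to find scaffolds in this weaker sense, with probability bounded away from zero.

Divide the levels $2,3,\dots$ into consecutive blocks of $l$ levels, and use AND and OR gates in alternate blocks. Call a level-one node \emph{good} if it is outside $\Pi$. For $j\ge1$, call a node at level $1+jl$ good if it is joined to two good nodes $l$ levels lower by paths avoiding $\Pi$.

The branching process with $\nu$ offspring with probability $q$, and none otherwise, is supercritical. Let $\theta\in(0,q]$ be its survival probability. On survival its generation sizes tend to infinity. Hence, for large $l$, if the nodes $l$ levels lower are independently good with probability at least $\theta/2$, then so is the top node. By induction this bound holds at every level $1+jl$.

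With probability at least $q^l\theta/2$, the root is joined by a path avoiding $\Pi$ to a good node at the highest such level. Let $R$ consist of this path and, recursively, of two witnessing paths from each good node reached. Give role $1$ to the inactive children of active AND gates, and role $0$ to those of active OR gates. The weak form of (S1) holds, and so does (S2). A descending path in $R$ meets a node with two active children in every complete block. These children are not $0$-essential under an AND gate, and not $1$-essential under an OR gate. Thus (S3) holds with $L=3l$.
\end{proof}

\section{Proof of the threshold values}\label{app:values}

Fix $\bar q\in(0,1)$. Call a set $K\subset[0,\bar q]^2$ \emph{invariant} if the recursion \eqref{eq:rec} with $q=\bar q$ maps inputs in $K$ to an output in $K$, for every gate of $\M_\nu$.

\paragraph{Descent through invariant sets.}
Let $(K_z)$ be invariant sets indexed by a compact interval. Suppose they are cut out of $[0,\bar q]^2$ by finitely many inequalities $\alpha a+\alpha'b\le\kappa$, where $\alpha,\alpha'\ge0$ and $\kappa>0$ depend continuously on $z$. Let $q<\bar q$. If all pairs $(a_v,b_v)$ that can occur at one level lie in $K_z$, then those at the next level lie in $(q/\bar q)K_z$. This set is contained in $K_{z'}$ for all $z'$ within a fixed positive distance of $z$. We therefore traverse the whole family in finitely many levels.

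If the family starts with the full square and ends inside $\{a+b\le1\}$, then condition (b) of Lemma~\ref{lem:tail} holds for every $q<\bar q$. Consequently $p_*(\M_\nu)\le1-\bar q$. The next two propositions supply such families.

\begin{proposition}\label{prop:odd}
Let $\nu'\ge\nu$ be odd and let $y\in[1/2,1]$. If $\bar q\Maj_{\nu'}(y)\le y$, then the following set is invariant:
\[
K_y\eqdef\{(a,b)\in[0,\bar q]^2:\ ya+(1-y)b\le y,\ \ (1-y)a+yb\le y\}.
\]
\end{proposition}

\begin{proof}
By symmetry it suffices to show that $yG^1+(1-y)G^0\le\Maj_{\nu'}(y)$ for inputs in $K_y$. The case $y=1$ is trivial. The left side is affine and nondecreasing in each input pair. Every point of $K_y$ is dominated by a convex combination of $(1,0)$, $(0,1)$ and $(y,y)$, so we may assume that each input pair is one of these three.

The first two choices fix the input at $1$ or $0$. The left side is then the probability that the restricted gate recovers a bit with prior $\PP(\text{bit}=1)=y$ from independent copies, each correct with probability $y$. Given $\nu'$ copies of which $j$ equal $1$, the posterior odds are $(y/(1-y))^{2j+1-\nu'}$. Since $\nu'$ is odd, majority is an optimal decision rule, and its success probability is $\Maj_{\nu'}(y)$.
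\end{proof}

For $\nu=2$ we take $\bar q\eqdef\sqrt[3]{27/32}\in(0.944,0.945)$. For a real parameter $w$ put
\[
u\eqdef\bar q(1-w^2),\qquad\Delta\eqdef u-w,\qquad\Sigma\eqdef u+w.
\]
Let $w_0\eqdef1/\bar q-1$, and let $w_1$ be the positive solution of $u=w$. For $w\in[w_0,w_1]$,
\begin{equation}\label{eq:facts}
\Delta\ge0,\qquad1\le\Sigma\le\bar q+\frac1{4\bar q},\qquad\Sigma(\Sigma-1)\le uw,\qquad\bar qu^2\le1-w.
\end{equation}
Indeed, $\Sigma-1=(1-w)(\bar q(1+w)-1)$ lies in $[0,\bar qw(1-w)]$, and $\Sigma\le1+w$. The upper bound on $\Sigma$ in \eqref{eq:facts} is the maximum of a quadratic. The last inequality says that $(1-w)(1+w)^2\le32/27$, with equality at $w=1/3$.

\begin{proposition}\label{prop:two}
Let $\nu=2$ and $w\in[w_0,w_1]$. The following set is invariant:
\[
K'_w\eqdef\{(a,b)\in[0,\bar q]^2:\ a+b\le1+\Delta,\ \ ua+wb\le w+\Delta\Sigma,\ \ wa+ub\le w+\Delta\Sigma\}.
\]
\end{proposition}

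\begin{proof}
Projections scale a pair by $\bar q$. Constants give $(\bar q,0)$ or $(0,\bar q)$, which lie in $K'_w$ because $u\le w+\Delta\Sigma$. The OR gate is the mirror image of AND, so we consider AND only.

With $c\eqdef1-b$, the three constraints read
\begin{equation}\label{eq:constraints}
a-c\le\Delta,\qquad ua-wc\le\Delta\Sigma,\qquad wa-uc\le\Delta(\Sigma-1).
\end{equation}
The first two are tight at $(a,c)=(u,w)$. The first and third are tight at $(1-w,1-u)$. Taking nonnegative combinations, for $\alpha>0$ we obtain on $K'_w$
\begin{align}
\alpha a-\alpha'c&\le\alpha u-\alpha'w&&\text{if }w/u\le\alpha'/\alpha\le1,\label{eq:cone1}\\
\alpha a-\alpha'c&\le\alpha(1-w)-\alpha'(1-u)&&\text{if }1\le\alpha'/\alpha\le u/w.\label{eq:cone2}
\end{align}
Let $(a_1,c_1)$ and $(a_2,c_2)$ describe the inputs. We claim that
\begin{equation}\label{eq:forms}
P\eqdef a_1a_2-c_1c_2\le\Delta\Sigma,\qquad Q\eqdef wa_1a_2-uc_1c_2\le uw\Delta.
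\end{equation}
Up to exchanging the inputs there are three cases.

\emph{Case 1: $c_2\ge a_2$.} Then $P\le a_2(a_1-c_1)\le\Delta$ and $Q\le a_2(wa_1-uc_1)\le\Delta(\Sigma-1)$. Both bounds suffice by \eqref{eq:facts}.

\emph{Case 2: $(w/u)a_2\le c_2<a_2$.} By \eqref{eq:cone1}, $P\le ua_2-wc_2\le\Delta\Sigma$. By \eqref{eq:cone2}, $Q\le w(1-w)a_2-u(1-u)c_2$. We may apply \eqref{eq:cone1} to this expression, because
\[
w(1-w)-u(1-u)=\Delta(\Sigma-1)\ge0,\qquad u^2(1-u)-w^2(1-w)=\Delta\big(uw-\Sigma(\Sigma-1)\big)\ge0.
\]
It gives $Q\le uw(1-w)-uw(1-u)=uw\Delta$.

\emph{Case 3: $c_i<(w/u)a_i$ for both $i$.} Then $a_i\Delta/u<a_i-c_i\le\Delta$, so $a_i<u$ and $c_i<w$. Substituting $a_i\le c_i+\Delta$ gives
\[
P\le\Delta(c_1+c_2+\Delta)\le\Delta\Sigma,\qquad Q\le\Delta\big(uw-(w-c_1)(w-c_2)\big)\le uw\Delta.
\]

This proves \eqref{eq:forms}. The output pair is $a=\bar qa_1a_2$, $b=\bar q(1-c_1c_2)$. By \eqref{eq:facts} and \eqref{eq:forms},
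\begin{align*}
a+b&\le\bar q(1+\Delta\Sigma)=u+\bar qu^2\le1+\Delta,\\
wa+ub&\le\bar q(u+uw\Delta)=u^2+w\bar qu^2\le u^2+w(1-w)=w+\Delta\Sigma.
\end{align*}
It remains to bound $ua+wb=\Delta a+w(a+b)$. If $a\le u$, this is at most $w+\Delta\Sigma$ by the first line.

Otherwise $a_1,a_2\in(u,\bar q]$. Put $\chi(z)\eqdef(uz-\Delta\Sigma)/w$, so that $0<\chi(z)\le z$ on $[u,\bar q]$. By \eqref{eq:constraints}, $c_i\ge\chi(a_i)$. The function $ua_1a_2-w\chi(a_1)\chi(a_2)$ is nondecreasing in each variable, since its derivative in $a_1$ is $u(a_2-\chi(a_2))$. Evaluate it at $a_1=a_2=\bar q$, and write $d\eqdef\bar q-\chi(\bar q)=\Delta(\Sigma-\bar q)/w\ge0$. We get
\[
ua+wb\le\bar q\big(w+\bar q\Delta\Sigma+wd(\bar q-d)\big).
\]
It therefore suffices to show
\begin{equation}\label{eq:last}
\bar q^2d\le\bar qd^2+(1-\bar q)+(1-\bar q^2)\Delta\Sigma/w.
\end{equation}
By \eqref{eq:facts}, $\Delta\Sigma/w=d\Sigma/(\Sigma-\bar q)\ge(1+4\bar q^2)d$, so the last term of \eqref{eq:last} is at least $0.48\,d$. The other two terms on the right sum to at least $2\sqrt{\bar q(1-\bar q)}\,d\ge0.45\,d$. Since $\bar q^2<0.9$, \eqref{eq:last} holds.
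\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $\nu\ge3$ be odd, and let $\bar q$ be the minimum of $y/\Maj_\nu(y)$ on $[1/2,1]$. It is less than $1$ and is attained at some $y_*>1/2$. By Proposition~\ref{prop:odd}, all $K_y$ are invariant. Since $K_1$ is the full square and $K_{1/2}\subset\{a+b\le1\}$, descent gives $p_*(\M_\nu)\le1-\bar q$.

Conversely, take $q=\bar q$, projections at level $1$, and majority gates above. We have $\bar q\ge\bar q\Maj_\nu(y_*)=y_*$, so $a_v=b_v\ge y_*$ at all levels. By \eqref{eq:diff}, $\sigma_\rt\ge2y_*-1>0$ for every height. Hence $p_*(\M_\nu)=1-\bar q$. For $\nu=3$, the ratio $\Maj_3(y)/y=y(3-2y)$ has maximum $9/8$, so $p_*(\M_3)=1/9$.

Let $\nu=2$, $\bar q=\sqrt[3]{27/32}$ and $y_0\eqdef1-w_0=2-1/\bar q>3/4$. For $y\in[y_0,1]$,
\[
\bar qy(3-2y)\le\bar qy_0(3-2y_0)=5-2(\bar q+1/\bar q)\le1.
\]
So $K_y$ is invariant, by Proposition~\ref{prop:odd} with $\nu'=3$. At $w=w_0$ we have $u=y_0$ and $\Sigma=1$, and thus $K'_{w_0}=K_{y_0}$. Also $K'_{w_1}\subset\{a+b\le1\}$. Descent through $(K_y)$ and then through $(K'_w)$ gives $p_*(\M_2)\le1-\bar q$.

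Conversely, take $q=\bar q$ and $u=8\bar q/9$. An AND gate maps two copies of $(u,2/3)$ to $(2/3,u)$, and an OR gate maps two copies of the latter pair back. The level-one pair $(\bar q,\bar q)$ dominates both. The alternating tree therefore has $\sigma_\rt\ge u-1/3>0$ for every height, and $p_*(\M_2)=1-\bar q$.

Finally, a gate may ignore an input, so $p_*(\M_\nu)$ is nondecreasing in $\nu$. The inequality $p_*(\G)\le p_*(\M_\nu)$ follows from the definition. For odd $\nu$ we have $y/\Maj_\nu(y)>1/2$ on $[1/2,1]$, so $p_*(\M_\nu)<1/2$, and the even case follows by monotonicity. For each fixed $y>1/2$, $\Maj_\nu(y)\to1$ as $\nu\to\infty$, which gives the limit $1/2$.
\end{proof}

\end{document}
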